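\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Limits of Exact Reformulation for Entropy-Regularized\\ Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when an entropy-regularized partially observed Markov decision process (POMDP) can be replaced by a standard POMDP with the same controls and observations, any finite number of hidden states, and the same cost under every deterministic policy.
Molloy and Nair showed that this is possible when the smoother and input-output entropies have equal weights.
We prove converses for unequal weights.
If some control yields uninformative observations, a replacement exists if and only if the model has finitely many predictive states, and the input-output entropy is then itself a joint entropy.
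Without assuming such a control, no replacement exists for almost every model with at least two states, controls, and observations.
Over a fixed horizon $T$, we give a two-state example whose smallest time-varying replacement has $\Theta(2^{T/2})$ states.
\end{abstract}

\section{Introduction}

Entropy costs are used in partially observed Markov decision processes (POMDPs) to make hidden states easier to estimate and observations cheaper to transmit.
Such costs are nonlinear in the belief state, whereas standard solvers need linear or piecewise-linear concave (PWLC) costs.
The usual remedy is to approximate the entropy by tangent planes \cite{Araya,Smoother} or, equivalently, to add finitely many prediction actions \cite{Satsangi}.

Molloy and Nair \cite{MN} (see also \cite{JEM}) found a case in which no approximation is needed.
Their entropy-regularized POMDP (ERPOMDP) adds $\beta$ times the \emph{smoother entropy} and $\lambda$ times the \emph{input-output entropy} to a standard cost.
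When $\beta=\lambda$, these terms combine into a joint entropy and the problem becomes a standard POMDP.
When $\beta\neq\lambda$ they use tangent planes, and their example takes over a thousand times longer to solve.
Could some other identity, perhaps on a larger state space, remove the restriction $\beta=\lambda$?
The curvature of the entropy does not settle this question, since the result of \cite{MN} already replaces a curved cost by a linear one.
Moreover, only countably many beliefs are ever reached, and extra states can produce logarithms: along $p=2^{-k}$, for instance, $-p\ln p$ obeys a linear recurrence.

For hidden Markov models without controls, Blackwell \cite{Blackwell} wrote the entropy rate as an integral over beliefs.
Matrix formulas for block entropies are available when only finitely many beliefs occur \cite{CER}, although typically infinitely many do \cite{Jurgens}.
Like the result of \cite{MN}, these formulas give sufficient conditions for linearity.
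We know of no published necessary condition that allows the state space to be enlarged arbitrarily.

Our main contribution is such a condition, valid for arbitrary real transition and observation probabilities.
Suppose that $\beta\ne\lambda$ and that some control is \emph{idle}, meaning that its observations do not depend on the state (as when a sensor is switched off).
We show that a finite standard POMDP reproduces the cost of every deterministic policy if and only if the model has finitely many predictive states (Theorem~\ref{thm:main}).
In that case the input-output entropy is the joint entropy of another finite model.
For these models, therefore, the joint-entropy identity of \cite{MN} succeeds whenever any exact linear reformulation does.
The proof rests on a result about every finite POMDP: unless there are finitely many predictive states, the entropy of the next observation is not a linear, PWLC, or even semialgebraic function of any finite-dimensional linear filter (Theorem~\ref{thm:rigid}).
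We also determine, up to a constant factor, the number of states needed over a fixed horizon in a two-state example (Theorem~\ref{thm:example}).
From that example we deduce that almost every model with at least two states, controls, and observations has no linear reformulation when $\beta\ne\lambda$ (Theorem~\ref{thm:generic}).

Section~\ref{sec:problem} defines reformulations.
Section~\ref{sec:forms} studies the entropy of the next observation, and Section~\ref{sec:idle} proves the characterization.
Section~\ref{sec:interp} interprets it, Section~\ref{sec:example} treats the example, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
We write $X^T=(X_0,\dots,X_T)$, $\mathbf 1$ for the all-ones vector, and $\top$ for transposition.
Entropies are in nats, and $\eta(a)\triangleq-a\ln a$ with $\eta(0)=0$.
A function is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.
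Linear, PWLC, polynomial, and rational functions are examples.

\section{Problem Formulation}
\label{sec:problem}

We use the model of \cite{MN}.
The states, controls, and observations lie in finite sets $\mathcal X,\mathcal U,\mathcal Y$ of sizes $N_x,N_u,N_y$.
The initial state has probability mass function (pmf) $\rho$, the initial observation has kernel $B^{x,y}$, and
\begin{align*}
A^{x,\bar x}(u)&\triangleq p(X_{k+1}=x\mid X_k=\bar x,U_k=u),\\
B^{x,y}(u)&\triangleq p(Y_{k+1}=y\mid X_{k+1}=x,U_k=u).
\end{align*}
Given costs $c,c_T$ and weights $\beta,\lambda\ge0$, a policy $\mu$ incurs over a horizon $T$ the cost
\begin{align*}
C_\mu^T\triangleq E_\mu\Big[c_T(X_T)+\sum_{k<T}c(X_k,U_k)\Big]
+\beta H_\mu(X^T|Y^T,U^{T-1})+\lambda H_\mu(Y^T,U^{T-1}).
\end{align*}
The two entropies are the smoother and input-output entropies, respectively.
The ERPOMDP is to minimize $C_\mu\triangleq\sum_{T\ge0}(1-\gamma)\gamma^TC_\mu^T$ for a given $0<\gamma<1$, with the same terminal cost function for every $T$.
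Deterministic policies suffice \cite[Theorem 3.1]{MN}, and all policies below are deterministic.

We write an information state $(y^k,u^{k-1})$ as a \emph{word} $w=y_0e_1\cdots e_k$ of length $|w|=k$, with letters $e_j=u_{j-1}y_j$ in $\Sigma\triangleq\mathcal U\times\mathcal Y$.
A policy maps words to controls, and $\mathcal W_\mu$ is the set of words whose controls are those prescribed by $\mu$.
The unnormalized filter is
\begin{align*}
\sigma(y_0)\triangleq\big(B^{x,y_0}\rho(x)\big)_{x\in\mathcal X},\qquad
\sigma(we)\triangleq M_e\sigma(w),\qquad
M_{uy}\triangleq\operatorname{diag}\big(B^{\cdot,y}(u)\big)A(u).
\end{align*}
A word $w\in\mathcal W_\mu$ has probability $P(w)\triangleq\mathbf 1^\top\sigma(w)$.
If $P(w)>0$, its belief state is $\pi_w\triangleq\sigma(w)/P(w)$ and its \emph{predictive state} (cf.\ \cite{PSR}) is the function
\begin{align*}
s_w(z)\triangleq P(wz)/P(w),\qquad z\in\Sigma^*.
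\end{align*}
The entropy of the next observation is then $h(w,u)\triangleq\sum_y\eta(s_w(uy))$.
We also define
\begin{align*}
F_u(w)\triangleq\sum_y\eta(P(wuy))-\eta(P(w)),
\end{align*}
which equals $P(w)h(w,u)$ if $P(w)>0$ and vanishes otherwise.

The joint-entropy identity \cite[Lemma 4.1]{MN} states, for deterministic policies, that
\begin{align}
\label{eq:joint}
H_\mu(X^T,Y^T,U^{T-1})=H(X_0,Y_0)+E_\mu\Big[\sum_{k<T}\tilde c(X_k,U_k)\Big],
\end{align}
where $\tilde c(x,u)$ is the entropy of $(X_{k+1},Y_{k+1})$ given $X_k=x$ and $U_k=u$.
With $\kappa\triangleq\beta H(X_0,Y_0)+(\lambda-\beta)H(Y_0)$, the chain rule therefore gives
\begin{align}
\label{eq:finite}
C_\mu^T=\kappa+E_\mu\Big[c_T(X_T)+\sum_{k<T}(c+\beta\tilde c)(X_k,U_k)\Big]
+(\lambda-\beta)\sum_{w\in\mathcal W_\mu,\,|w|<T}F_{\mu(w)}(w).
\end{align}
Averaging over $T$, with $\ell_u(x)\triangleq(1-\gamma)(\kappa+c_T(x))+\gamma(c+\beta\tilde c)(x,u)$, yields
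\begin{align}
\label{eq:discounted}
C_\mu=\sum_{w\in\mathcal W_\mu}\gamma^{|w|}\Big[\langle\ell_{\mu(w)},\sigma(w)\rangle+\gamma(\lambda-\beta)F_{\mu(w)}(w)\Big].
\end{align}

\begin{definition}
\label{def:reform}
A \emph{reformulation} of the ERPOMDP consists of a POMDP with the same sets $\mathcal U$ and $\mathcal Y$ (but any finite state space, initial pmf, and kernels), a discount factor $0<\bar\gamma<1$, and a bounded cost function $\bar G$ of its belief state $\bar\pi_k$ and control, such that
\begin{align*}
C_\mu=\bar E_\mu\Big[\sum_{k\ge0}\bar\gamma^k\,\bar G(\bar\pi_k,U_k)\Big]
\end{align*}
for every deterministic policy $\mu$.
It is \emph{linear} if every $\bar G(\cdot,u)$ is linear, that is, if it is a standard POMDP.
\end{definition}

Bars will mark quantities of the reformulation.
It need not generate the same observation process as the original model, and additive or multiplicative constants can be absorbed into $\bar G$.
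When $\beta=\lambda$, \eqref{eq:discounted} is the linear reformulation of \cite[Theorem 4.1]{MN}.
When $\beta\neq\lambda$, the remaining obstacle is the term $F_u$, which we examine next.

\section{Belief-State Forms of the Input-Output Entropy}
\label{sec:forms}

A \emph{linear statistic} is a map $\xi$ from words to some $\mathbb R^n$ such that $\xi(we)=K_e\xi(w)$ for fixed real matrices $K_e$, $e\in\Sigma$.
The unnormalized filter of any finite POMDP over $\mathcal U$ and $\mathcal Y$ is an example.
In this section, we determine when $h(w,u)$ is a semialgebraic function of a linear statistic.
We first consider words in which one block is repeated, and then pass to all words.

\subsection{Entropy Along a Repeated Block}

\begin{lemma}
\label{lem:orbit}
Let $a_y(k)=\alpha_y^\top M^k\sigma$ for $y\in\mathcal Y$ and $k\ge0$, where $M$, $\sigma$, and the $\alpha_y$ have nonnegative entries.
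Let $a=\sum_ya_y$, and let $p_y(k)=a_y(k)/a(k)$ whenever $a(k)>0$.
Suppose that
\begin{align*}
\sum_y\eta(p_y(k))=g(\xi_k)\quad\text{whenever }a(k)>0,
\end{align*}
where $g:\mathbb R^n\to\mathbb R$ is semialgebraic and each coordinate of $\xi_k$ satisfies a linear recurrence with constant coefficients.
Then the pmf $p(k)$ takes only finitely many values.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Interpolation.}
Consider the phases $\nu/|\nu|$ of the nonzero eigenvalues of $M$ and the nonzero characteristic roots of $\xi_k$.
They generate a finitely generated abelian group.
Let $L$ be a common multiple of the order of its torsion subgroup and of the periods of the nonzero irreducible diagonal blocks of $M$.
It suffices to show that $p(k)$ is eventually constant, or eventually undefined, on each residue class modulo $L$.
Restricting to one class replaces $M$ by $M^L$ and all roots by their $L$th powers.
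We may thus assume that the nonzero irreducible blocks of $M$ are primitive and that the group of phases is free.

Choose arguments for a basis of this group.
Let $\Theta\subset\mathbb R$ be the additive group they generate, and let $\Omega\triangleq\mathbb R+i\Theta$.
The exponential function is injective on $\Omega$, and every nonzero root is $e^\omega$ for some $\omega\in\Omega$.
Let $\mathcal E$ be the ring of finite sums $\sum_{\omega\in\Omega}Q_\omega(t)e^{\omega t}$ with complex polynomials $Q_\omega$.
Its elements are entire functions of order at most one, and so it has no zero divisors.
For large $k$, each $a_y(k)$ and each coordinate of $\xi_k$ agrees with an element of $\mathcal E$.
We write $a_y(t)$, $a(t)$, and $\xi(t)$ for these functions.

Discard the $y$ for which $a_y(k)$ is eventually zero.
If none remain, we are done.
Otherwise, we claim that each $f$ among $a$ and the remaining $a_y$ has the form
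\begin{align}
\label{eq:dominant}
f(t)=Q_f(t)e^{r_ft}\big(1+\epsilon_f(t)\big).
\end{align}
Here $r_f$ is real, $Q_f$ is a real polynomial with positive leading coefficient, and $\epsilon_f$ is a finite sum of rational functions times exponentials $e^{\omega t}$ with $\omega\in\Omega$ and $\operatorname{Re}\omega<0$.
To see this, write $f(k)=\alpha^\top M^k\sigma$ and delete the blocks of $M$ that lie on no path from the support of $\sigma$ to that of $\alpha$.
This leaves $f(k)$ unchanged, so the remaining matrix has spectral radius $r>0$.
By the Perron--Frobenius theorem, $r$ is its only eigenvalue of modulus $r$.
Some path visits a primitive block with Perron root $r$, so $\liminf_kf(k)/r^k>0$.
This gives \eqref{eq:dominant} with $r_f=\ln r$.

Fix $t_0$ larger than the moduli of the zeros of all $Q_f$, and so large that, for some $\delta>0$, the moduli of the terms of each $\epsilon_f(t)$ sum to at most $e^{-\delta t}$ for real $t\ge t_0$.
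On this half-line the principal logarithms satisfy
\begin{align}
\label{eq:log}
\ln f(t)=\ln Q_f(t)+r_ft+\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\epsilon_f(t)^j .
\end{align}
Define $\Phi\triangleq a\ln a-\sum_ya_y\ln a_y$, so that $\Phi(k)/a(k)=g(\xi_k)$ for large integers $k$.

\emph{Step 2: An algebraic relation at the integers.}
Let $\mathcal R$ be the finite set of polynomials $R(\xi,x)$ in a description of the graph of $g$.
For every $\xi$, some $R\in\mathcal R$ has $R(\xi,\cdot)\not\equiv0$ and $R(\xi,g(\xi))=0$.
Otherwise all their signs would be constant for $x$ near $g(\xi)$, and the graph would contain a vertical segment.
Let $\widehat R(t,x)$ be the product of those $R(\xi(t),x)$ that are nonzero in $\mathcal E[x]$.
Then $\widehat R\ne0$.
If $d$ is its degree in $x$, the function
\begin{align*}
\Psi(t)\triangleq a(t)^d\,\widehat R\big(t,\Phi(t)/a(t)\big)
\end{align*}
vanishes at all large integers.

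\emph{Step 3: The relation holds for all real $t\ge t_0$.}
The function $\Psi$ is a polynomial in the logarithms \eqref{eq:log} with coefficients in $\mathcal E$.
Expanding it gives an absolutely convergent series
\begin{align*}
\Psi(t)=\sum_{\omega\in\Omega}\psi_\omega(t)e^{\omega t},\qquad t\ge t_0 .
\end{align*}
For each $j$, only finitely many terms of the expansion have total order at most $j$ in the $\epsilon_f$.
The other terms have exponents of real part at most $b-j\delta$, and their moduli sum to $O(e^{(b-j\delta)t})$, where $b$ does not depend on $j$.
Hence, for every real $r$, finitely many $\omega$ with $\operatorname{Re}\omega\ge r$ occur, and the rest of the series is $O(e^{\tilde rt})$ for some $\tilde r<r$.
Each $\psi_\omega$ is a polynomial in $\ln t$ whose coefficients are meromorphic at infinity.
If it is not identically zero, it is asymptotic to $\kappa_\omega t^m(\ln t)^l$ for some $\kappa_\omega\neq0$ and integers $m,l$.

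Suppose that some $\psi_\omega$ is nonzero.
Among such $\omega$, maximize $(\operatorname{Re}\omega,m,l)$ lexicographically.
Let $(r,m,l)$ be the maximum and $\Omega_0$ the finite set of maximizers.
For large integers $k$,
\begin{align*}
0=\frac{\Psi(k)}{e^{rk}k^m(\ln k)^l}=\sum_{\omega\in\Omega_0}\kappa_\omega e^{ik\operatorname{Im}\omega}+o(1).
\end{align*}
The numbers $e^{i\operatorname{Im}\omega}$ for $\omega\in\Omega_0$ are distinct, because the exponential is injective on $\Omega$.
The squared modulus of the last sum thus has Ces\`aro mean $\sum_{\Omega_0}|\kappa_\omega|^2>0$, a contradiction.
Hence $\Psi(t)=0$ for all $t\ge t_0$.

\emph{Step 4: Analytic continuation.}
Let $Z\subset\mathbb C$ be the discrete set of zeros of $a\prod_ya_y$.
For $\zeta\in Z$, let $n_y(\zeta)$ be the order at $\zeta$ of the meromorphic function $p_y=a_y/a$, and let $b_\zeta\triangleq\sum_yn_y(\zeta)a_y$.
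Continue $\Phi$ along a loop in $\mathbb C\setminus Z$, based at a point $t_1>t_0$, that winds $j$ times around $\zeta$ and not around the other points of $Z$.
This turns $\Phi$ into $\Phi-2\pi ij\,b_\zeta$ and preserves the identity $\Psi=0$.
Thus, for all $t$ near $t_1$ and all integers $j$,
\begin{align*}
\widehat R\Big(t,\frac{\Phi(t)-2\pi ij\,b_\zeta(t)}{a(t)}\Big)=0 .
\end{align*}
If $b_\zeta\not\equiv0$, we could choose $t$ with $b_\zeta(t)\neq0$ and $\widehat R(t,\cdot)\not\equiv0$, and obtain a nonzero polynomial with infinitely many roots.
Therefore
\begin{align}
\label{eq:residue}
\sum_yn_y(\zeta)\,a_y\equiv0\qquad\text{for every }\zeta\in Z.
\end{align}

\emph{Step 5: Positivity.}
Fix a large integer $k$ and, for real $t\geq t_0$, let $\phi(t)\triangleq\sum_yp_y(k)\,(\ln a_y(t)-\ln a(t))$.
By Hadamard's factorization theorem, the logarithmic derivative of a nonzero entire function $f$ of order at most one is a constant plus the absolutely convergent sum
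\begin{align*}
\sum_\zeta\operatorname{ord}_\zeta(f)\Big(\frac1{t-\zeta}+\frac1\zeta\Big),
\end{align*}
where $1/\zeta$ is omitted if $\zeta=0$.
In the resulting expression for $\phi'$, the term belonging to $\zeta$ has coefficient $\sum_yp_y(k)n_y(\zeta)$, which is zero by \eqref{eq:residue}.
So $\phi'$ is constant.
Its value at $t=k$ is $\sum_yp_y'(k)=0$, since $\sum_yp_y\equiv1$.
Hence, for every large integer $j$,
\begin{align*}
0=\phi(k)-\phi(j)=\sum_yp_y(k)\ln\frac{p_y(k)}{p_y(j)} .
\end{align*}
A relative entropy vanishes only between equal pmfs, and so $p(j)=p(k)$.
\end{IEEEproof}

\subsection{From Repeated Blocks to All Information States}

The next lemma uses the linear hull of Bell and Smertnig \cite{Polya,Hull}.
As in \cite{Hull}, we combine it with the Burnside--Schur theorem: a finitely generated matrix group in which every element has finite order is finite.
The theorem also holds in $\mathrm{PGL}_d(\mathbb R)$, which acts faithfully on matrices by conjugation.

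\begin{lemma}
\label{lem:burnside}
Suppose that $\{s_{wv^k}:k\ge0,\ P(wv^k)>0\}$ is finite for every word $w$ and every $v\in\Sigma^*$.
Then the POMDP has finitely many predictive states.
\end{lemma}

\begin{IEEEproof}
Let $f_w(z)\triangleq P(wz)$ and let $\mathcal O$ be the set of all $f_w$.
Since $f_w$ is linear in $\sigma(w)$, the span of $\mathcal O$ has dimension at most $N_x$.
The shifts $(S_vf)(z)\triangleq f(vz)$ act linearly on it, with $S_vf_w=f_{wv}$.
We have $f_w\ne0$ exactly when $P(w)>0$, and the predictive states correspond to the lines spanned by the nonzero $f_w$.

Finite unions of subspaces are algebraic sets and are closed under finite intersections.
There is therefore a smallest one containing $\mathcal O$.
Write it as $V_1\cup\dots\cup V_m$, with no $V_i$ contained in another.
A real vector space is not a finite union of proper subspaces, so minimality implies that
\begin{align}
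\label{eq:dense}
\mathcal O\cap V_i\text{ is not covered by finitely many proper subspaces of }V_i .
\end{align}
Applying \eqref{eq:dense} to the subspaces $V_i\cap S_e^{-1}V_j$ shows that each $S_eV_i$ lies in some $V_j$.
It suffices to prove that $d\triangleq\max_i\dim V_i$ equals one, so suppose that $d\ge2$.
Form a graph on the indices $i$ with $\dim V_i=d$, with an edge labeled $e$ from $i$ to $j$ whenever $S_eV_i=V_j$.
Each walk from $i$ to $j$ induces an isomorphism from $V_i$ to $V_j$, which we consider up to a scalar factor.

We first show that walks induce only finitely many such maps.
Let $S$ be the automorphism of $V_i$ induced by a closed walk.
Choose $L\ge1$ such that every root of unity that is a ratio of eigenvalues of $S$ has order dividing $L$.
If $f\in\mathcal O\cap V_i$ is nonzero, the hypothesis and the invertibility of $S$ give $S^nf=\tau f$ for some $n\ge1$ and $\tau\ne0$.
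Then $f$ is a sum of complex eigenvectors of $S$ whose eigenvalues all have $n$th power $\tau$.
These eigenvalues have the same $L$th power, so $f$ is an eigenvector of $S^L$.
By \eqref{eq:dense}, $S^L$ is a scalar.
The closed walks at $i$ therefore form a group $\mathcal G_i\subset\mathrm{PGL}(V_i)$ in which every element has finite order.

For each $j$ in the strongly connected component of $i$, fix walks $\alpha_j$ from $i$ to $j$ and $\tilde\alpha_j$ from $j$ to $i$, both empty if $j=i$.
By prolonging $\tilde\alpha_j$, we may assume that they induce mutually inverse maps.
Then $\mathcal G_i$ is generated by the finitely many walks $\alpha_je\tilde\alpha_l$, where $e$ labels an edge from $j$ to $l$ in the component.
By the Burnside--Schur theorem, $\mathcal G_i$ is finite.
The map induced by a walk $v$ from $j$ to $l$ within the component is determined by that of $\alpha_jv\tilde\alpha_l$, so there are finitely many such maps.
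A walk never returns to a component it has left, and the claim follows.

Let $\mathcal S_0$ consist of the spans of the vectors $f_{y_0}$ and those subspaces $S_eV_i$ that have dimension less than $d$.
Enlarge it to a family $\mathcal S$ by adding $S_vV$ whenever $V\in\mathcal S_0$, $V\subset V_i$, and $v$ labels a walk from $i$.
By the claim, $\mathcal S$ is finite, and all of its members have dimension less than $d$.

Every $V\in\mathcal S$ lies in some $V_j$ such that either $\dim V_j<d$, or $V$ is the image of a member of $\mathcal S_0$ along a (possibly empty) walk ending at $j$.
Let $e\in\Sigma$.
If $\dim S_eV_j<d$, then $S_eV\subset S_eV_j\in\mathcal S_0$.
Otherwise $e$ prolongs the walk and $S_eV\in\mathcal S$.
The union of $\mathcal S$ is thus invariant under all shifts, and so it contains $\mathcal O$.
This contradicts \eqref{eq:dense} for any $V_i$ of dimension $d$.
\end{IEEEproof}

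Together, the two lemmas give the main result of this section.

\begin{theorem}
\label{thm:rigid}
For any finite POMDP, the following are equivalent.
\begin{enumerate}
\item There are finitely many predictive states.
\item There are a linear statistic $\xi$ and semialgebraic functions $g_u$ such that $h(w,u)=g_u(\xi(w))$ for all $u\in\mathcal U$ and all $w$ with $P(w)>0$.
\end{enumerate}
When they hold, the $g_u$ can be taken to be linear.
\end{theorem}

\begin{IEEEproof}
Assume 1).
The predictive state $s_{we}(z)=s_w(ez)/s_w(e)$ is determined by $s_w$ and $e$.
Hence the indicator vector of $s_w$, taken to be zero if $P(w)=0$, is a linear statistic, and $h(w,u)$ is a linear function of it.

Assume 2), and fix $w$ and $v$.
For any $z\in\Sigma^*$ and $u\in\mathcal U$, apply Lemma~\ref{lem:orbit} with $a_y(k)=P(wv^kzuy)$ and $\xi_k=\xi(wv^kz)$.
It shows that $s_{wv^kz}(uy)$ takes finitely many values as $k$ varies.
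For fixed $z$, the number $s_{wv^k}(z)$ is zero or a product of $|z|$ such conditional probabilities, so it also takes finitely many values.
The predictive states lie in a finite-dimensional space of functions, and are therefore determined by their values at finitely many $z$.
Thus $\{s_{wv^k}\}$ is finite, and Lemma~\ref{lem:burnside} gives 1).
\end{IEEEproof}

\section{Reformulations of Models With an Idle Control}
\label{sec:idle}

Theorem~\ref{thm:rigid} concerns a single stage, whereas a reformulation need only match total costs and may move cost between stages.
We now show that an idle control allows the stage entropy to be recovered from total costs.
Formally, a control $u_\circ$ is \emph{idle} if $B^{x,y}(u_\circ)$ does not depend on $x$.
Its transition kernel and its cost are arbitrary.

Given a default control $u_\circ$, let $\mu_{w,u}$ be the following policy.
At each proper prefix of $w$ it applies the next control in $w$, at $w$ it applies $u$, and at every other word it applies $u_\circ$.

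\begin{theorem}
\label{thm:main}
Consider an ERPOMDP with an idle control $u_\circ$, weights $\beta\neq\lambda$, any costs $c,c_T$, and any fixed $0<\gamma<1$.
The following are equivalent.
\begin{enumerate}
\item It has a linear reformulation.
\item It has a reformulation in which $\bar G(\cdot,u_\circ)$ is linear and every other $\bar G(\cdot,u)$ is semialgebraic.
\item It has finitely many predictive states.
\item Some finite POMDP with the same word probabilities $P$ has zero smoother entropy for all horizons and deterministic policies.
\end{enumerate}
If there are $N_s$ predictive states, a linear reformulation with $N_x+N_yN_s$ states exists.
\end{theorem}

\begin{IEEEproof}
Clearly 1) implies 2).

Assume 2).
The policies $\mu_{w,u}$ and $\mu_{w,u_\circ}$ differ only at $w$, and both apply $u_\circ$ at all later times.
Since $u_\circ$ is idle, $F_{u_\circ}$ is a constant times $P$, and so is linear in $\sigma$.
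Using $\sum_yM_{uy}=A(u)$ to sum \eqref{eq:discounted} over the extensions of $w$, we obtain
\begin{align}
\label{eq:advantage}
C_{\mu_{w,u}}-C_{\mu_{w,u_\circ}}=\gamma^{|w|}\big[\gamma(\lambda-\beta)F_u(w)+\langle q_u,\sigma(w)\rangle\big]
\end{align}
for vectors $q_u$ that do not depend on $w$.
Since $\bar G(\cdot,u_\circ)$ is linear, the same calculation in the reformulation gives
\begin{align}
\label{eq:advantagebar}
C_{\mu_{w,u}}-C_{\mu_{w,u_\circ}}=\bar\gamma^{|w|}\big[\bar P(w)\bar G(\bar\pi_w,u)+\langle\bar q_u,\bar\sigma(w)\rangle\big],
\end{align}
where the first term is zero if $\bar P(w)=0$.
The bracket in \eqref{eq:advantagebar} is a semialgebraic function of $\bar\sigma(w)$, and is positively homogeneous of degree one.
Equate the two expressions and divide by $\gamma^{|w|+1}(\lambda-\beta)P(w)$.
This expresses $h(w,u)$, for $P(w)>0$, as a semialgebraic function (extended by zero outside its domain) of the linear statistic
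\begin{align*}
\xi(w)=\big(\sigma(w),\ (\bar\gamma/\gamma)^{|w|}\bar\sigma(w)\big).
\end{align*}
Theorem~\ref{thm:rigid} now gives 3).

Assume 3).
Define a POMDP whose states are the pairs $(s,y)$ of a predictive state and an observation, and whose observation is the second component.
It starts in $(s_{y_0},y_0)$ with probability $P(y_0)$.
Under the control $u$, it moves from any state with first component $s$ to the state $(s(uy\,\cdot)/s(uy),\,y)$ with probability $s(uy)$.
By induction, its word probabilities are $P$, and after the word $w$ its first component is $s_w$.
Its state trajectory is thus a function of the observations and controls, which gives 4).

Assume 4).
The input-output entropy depends only on $P$ and the policy, so it equals the joint entropy of the model in 4).
By \eqref{eq:joint} applied to that model, the entropy term in \eqref{eq:discounted} is a standard discounted cost on it.
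The other term in \eqref{eq:discounted} is a standard discounted cost on the original model.
Take the disjoint union of the two models, start in each with probability $1/2$, and double both costs.
The result is a linear reformulation, and with the model built from 3) it has $N_x+N_yN_s$ states.
\end{IEEEproof}

The implications from 3) to 4) and from 4) to 1) do not use the idle control.
Some assumption is needed for the converse.
If the controls have no effect, for example, both entropies are the same for all deterministic policies, and a linear reformulation exists however many predictive states there are.

\section{Interpretations and Relationships}
\label{sec:interp}

\subsection{Rate-Cost Trade-Offs and Active Estimation}

In the networked control setting of \cite{MN}, an encoder with unlimited memory codes each observation according to its conditional pmf $s_w(u\,\cdot)$.
A finite-state machine can produce these pmfs exactly when there are finitely many predictive states, since its state must determine $s_w$.
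So, when the sensor can be switched off, the rate-cost problem ($\beta=0<\lambda$) has a linear reformulation precisely when finite memory would already suffice to compute the encoder's pmfs.

The condition fails in simple sensing problems.
Suppose that a control leaves the state unchanged, and that under it some observation has two different positive probabilities in states charged by a reachable belief.
The probability of seeing that observation $k$ times in a row then has the form $\sum_x\pi(x)b_x^k$.
By the Cauchy--Schwarz inequality, its successive ratios increase strictly, and so there are infinitely many predictive states.
This happens in the grid example of \cite{MN}, assuming independent false detections, when the agent stands still and keeps detecting four walls.
By Theorem~\ref{thm:rigid}, no PWLC function of the belief of any finite POMDP then equals the stage entropy at all reachable information states.

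\subsection{Relationship to Weighted Automata and Linear Recurrences}

The function $P$ is computed by a weighted automaton.
It has finitely many predictive states exactly when the linear hull in Lemma~\ref{lem:burnside} is a union of lines.
This is the criterion of \cite[Theorem 1.3]{Polya} for the automaton to be equivalent to a deterministic one, and it is decidable for rational weights \cite[Theorem 1]{Hull} (see \cite{PSPACE} for a recent polynomial-space bound).
Theorem~\ref{thm:main} therefore makes the existence of a linear reformulation decidable for rational models with an idle control.

Lemma~\ref{lem:burnside} is close to the pumping and Burnside-type criteria for determinizability over the rationals in \cite{Jecker,PSPACE}, and we proved it because we need real weights.
The main new ingredient is Lemma~\ref{lem:orbit}.
Within it, \eqref{eq:dominant} is a classical property of nonnegative rational sequences \cite[Chapter 8]{BR}, and the strategy of extending a relation from the integers in order to study its singularities was used for nonholonomic sequences in \cite{BGKL}.
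For an entropy, one must also exclude cancellation among the singularities of its logarithms, which is the role of Step 5.

\section{A Two-State Example}
\label{sec:example}

Over a fixed horizon, as in \cite{JEM}, an exact standard POMDP always exists because the whole information state can be stored.
We now determine how large it must be in a small example.
We then use the example to treat models without an idle control.

\subsection{Example Set-Up}

Let $\mathcal X=\mathcal U=\mathcal Y=\{1,2\}$, let $\rho$ be uniform, and let $Y_0=1$.
Control $1$ is idle: it leaves the state unchanged and yields the observation $1$.
Control $2$ has
\begin{align*}
A(2)=B(2)=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\end{align*}
We identify a string over $\{1,2\}$ with the word, or continuation of a word, in which control $2$ is used throughout and this string is observed.
Our lower bound is a Hankel rank argument (cf.\ \cite{Carlyle}) based on the following lemma.

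\begin{lemma}
\label{lem:rank}
Let $m\ge2$.
For any vectors $q_z\in\mathbb R^2$, the matrix with entries $F_2(vz)+\langle q_z,\sigma(v)\rangle$, whose rows and columns are indexed by the strings with $|v|=m$ and $|z|\le m-2$, has full column rank $2^{m-1}-1$.
\end{lemma}

\begin{IEEEproof}
Under control $2$, the filter maps the odds $o=\pi(1)/\pi(2)$ to $2^{\pm1}(2o+1)/(o+2)$, according to the observation.
These two maps are injective on $(0,\infty)$.
Their images $(1,4)$ and $(1/4,1)$ are disjoint and omit the initial odds $1$.
Distinct strings $v$, of any lengths, thus give distinct beliefs $\pi_v=(x_v,1-x_v)$.

Let $l_z(x)$ be the probability of observing $z=z_1\cdots z_j$ from the belief $(x,1-x)$.
It is affine in $x$ and positive on $[0,1]$.
Since $A(2)$ is symmetric and fixes $\mathbf 1$, its coefficient vector is
\begin{align*}
M_{2z_1}^\top\cdots M_{2z_j}^\top\mathbf 1=A(2)M_{2z_1}\cdots M_{2z_j}\mathbf 1=2A(2)\,\sigma(z_j\cdots z_1).
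\end{align*}
As $A(2)$ is invertible, no two of the $l_z$ are proportional.
The empty string gives the constant $1$.
The other $l_z$ are therefore nonconstant, and their roots are distinct and lie outside $[0,1]$.

We have $F_2(vz)=P(v)\phi_z(x_v)$, where $\phi_z\triangleq\eta(l_{z1})+\eta(l_{z2})-\eta(l_z)$.
A linear dependence among the columns would give a nontrivial combination $\phi$ of the $\phi_z$, plus an affine function, that vanishes at all $2^m$ points $x_v$.
Now $(\eta(l_z))''=-(l_z')^2/l_z$.
Hence $\phi''$ is a combination of the $2^m-2$ functions $1/l_z$ with $1\le|z|\le m-1$.
It is not zero: if $z$ is a longest string with a nonzero coefficient in $\phi$, then the pole of $1/l_{z1}$ is not cancelled.
So $\phi''$ has at most $2^m-3$ zeros.
By Rolle's theorem $\phi$ has at most $2^m-1$ zeros in $[0,1]$, a contradiction.
\end{IEEEproof}

\subsection{Number of States Over a Fixed Horizon}

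\begin{theorem}
\label{thm:example}
In the example, fix $T\ge3$, $\beta\neq\lambda$, and any costs $c,c_T$.
Let $n(T)$ be the least number of states of a standard POMDP over $\mathcal U$ and $\mathcal Y$, with time-varying kernels and costs allowed, whose expected total cost over the horizon $T$ equals $C_\mu^T$ for every deterministic $\mu$.
Then, with $m=\lceil T/2\rceil$,
\begin{align*}
2^{m-1}-1\le n(T)\le2^{m+1}+2 .
\end{align*}
\end{theorem}

\begin{IEEEproof}
Take $u_\circ=1$, $|v|=m$, and $|z|\le m-2$, so that $|vz|<T$.
Since $F_1=0$, \eqref{eq:finite} gives
\begin{align*}
C^T_{\mu_{vz,2}}-C^T_{\mu_{vz,1}}=(\lambda-\beta)\big[F_2(vz)+\langle q_z,\sigma(v)\rangle\big]
\end{align*}
for vectors $q_z$ that do not depend on $v$.
In a time-varying standard POMDP with $n$ states, the same difference has the form $\langle\bar q_z,\bar\sigma(v)\rangle$ with $\bar q_z,\bar\sigma(v)\in\mathbb R^n$, because all the $v$ have the same length.
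The matrix of differences thus has rank at most $n$, and Lemma~\ref{lem:rank} gives the lower bound.

For the upper bound, we realize the last sum in \eqref{eq:finite} with $2^{m+1}$ states.
A disjoint union with the original model, as in Theorem~\ref{thm:main}, then completes the construction.
Idle steps do not change $\sigma$, so for $P(w)>0$ the value $F_2(w)$ depends only on the string observed under control $2$.
In the new model, $Y_0=1$, control $1$ yields the observation $1$, and control $2$ yields an independent uniform observation.
The state consists of the last observation and a record, which is either a string of length less than $m$ or an absorbing cost-free symbol $\bot$.
Control $1$ is free.

Before time $m$, the record is the string $v$ observed so far under control $2$, and control $2$ costs $2^{|v|}F_2(v)$.
The corresponding word has probability $2^{-|v|}$, so this accounts for the terms with $|w|<m$.

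On arrival at time $m$, the updated string $v$ is not stored.
The record becomes a random guess $z$ with $|z|<m$, drawn with probability $2^{|vz|}F_2(vz)/\Lambda$, and it becomes $\bot$ with the remaining probability.
Here $\Lambda$ is a sufficiently large constant.
From then on, control $1$ leaves the record unchanged.
Control $2$ deletes the first symbol of a nonempty string if it equals the new observation, and otherwise sets the record to $\bot$.
On the empty string, control $2$ costs $\Lambda$ and sets the record to $\bot$.

Consider a word in $\mathcal W_\mu$ with $m\le|w|<T$ and $P(w)>0$ at which control $2$ is applied.
Let $v$ and $z$ be the strings observed under control $2$ up to and after time $m$.
The cost $\Lambda$ is paid there exactly when the guess was $z$.
The word therefore contributes $2^{-|vz|}\cdot2^{|vz|}F_2(vz)=F_2(vz)$, as required.
\end{IEEEproof}

For $T=100$, the example needs more than $5\times10^{14}$ states whenever $\beta\neq\lambda$, while two states suffice when $\beta=\lambda$.

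\subsection{Models Without an Idle Control}

\begin{theorem}
\label{thm:generic}
Fix $N_x,N_u,N_y\ge2$ and $0<\gamma<1$.
For Lebesgue-almost every choice of the initial pmf and kernels, the ERPOMDP has no linear reformulation for any $\beta\neq\lambda$ and any costs $c,c_T$.
\end{theorem}

\begin{IEEEproof}
Define $\mu_{w,u}$ with the default control $1$, which need not be idle.
Let
\begin{align*}
I_\mu\triangleq\sum_{w\in\mathcal W_\mu}\gamma^{|w|}F_{\mu(w)}(w),\qquad
D(w)\triangleq\gamma^{-|w|}\big(I_{\mu_{w,2}}-I_{\mu_{w,1}}\big).
\end{align*}
Suppose that a linear reformulation with $n$ states exists for some $\beta\ne\lambda$.
Then \eqref{eq:discounted} and the calculation behind \eqref{eq:advantagebar} give $D(w)=(\bar\gamma/\gamma)^{|w|}\langle\bar q,\bar\sigma(w)\rangle+\langle q,\sigma(w)\rangle$ for fixed vectors $q,\bar q$.
The matrices $[D(vz)]$, indexed as in Lemma~\ref{lem:rank}, thus have rank at most $n+N_x$ for every $m$.

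The two-state example can be padded with unreachable states, unused observations, and copies of control $1$.
There $D=F_2$, so for each $m$ some minor of order $2^{m-1}-1$ is nonzero.
The words of length $k$ contribute at most $\gamma^k\ln N_y$ to $I_\mu$, so $I_\mu$ is continuous on the polytope of models.
Each of these minors is therefore nonzero somewhere in its interior.
We show below that $I_\mu$ is real analytic on this connected interior.
Each minor then vanishes only on a null set, and outside the union of these sets the ranks are unbounded, which proves the theorem.

For analyticity we use a contraction argument of the kind in \cite{Han}.
At an interior point, all entries of the $M_e$ lie in $[\delta,1]$ for some $0<\delta\le1/4$.
Let $\theta\triangleq\sqrt{\delta/2}$.
Let $\mathcal C_\theta$ consist of the nonzero complex multiples of the vectors $a+ib$ with $a_j>0$ and $|b_j|\le\theta a_j$ for all $j$.
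For $M=M_e$, each ratio $(Mb)_j/(Ma)_j$ is a weighted mean of the ratios $b_l/a_l$, in which index $l$ has weight at least $\delta a_l/\mathbf 1^\top a$.
It therefore lies in $[-\theta,\theta]$ and within $(1-\delta)\theta$ of $\tau\triangleq\delta\,\mathbf 1^\top b/\mathbf 1^\top a$.
Multiplying by $1-i\tau$ shows that $M(a+ib)\in\mathcal C_{\theta_1}$, where $\theta_1\triangleq(1-\delta)\theta/(1-\theta^2)<\theta$.

A complex perturbation of the entries of $M$ by at most $\varepsilon$ changes each coordinate of $M(a+ib)$ by a relative amount of at most $2\varepsilon/\delta$.
So, for all complex parameters in a small neighborhood, $\sigma(w)\in\mathcal C_\theta$ for every $w$.
Each ratio $P(we)/P(w)$ then has the form $\mathbf 1^\top M(a+ib)/\mathbf 1^\top(a+ib)$.
Its numerator and denominator have moduli comparable to $\mathbf 1^\top a$, and arguments of size at most $\arctan\theta+O(\varepsilon)<\pi/8$.
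These ratios thus lie in a fixed compact subset of the open right half-plane.
It follows that $F_u(w)=-\sum_yP(wuy)\ln(P(wuy)/P(w))$ is holomorphic and is bounded by a constant times $|P(w)|$.
Finally, $P(w)$ is a sum of monomials of degree $2|w|+2$ in the parameters.
Relative perturbations of size $\varepsilon$ therefore increase $|P(w)|$ by a factor of at most $(1+\varepsilon)^{2|w|+2}$.
The series $I_\mu$ converges uniformly once $\gamma(1+\varepsilon)^2<1$, and so it is holomorphic.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For models with an idle control, an ERPOMDP has a linear reformulation exactly when its two weights are equal or it has finitely many predictive states.
In both cases the joint-entropy identity of Molloy and Nair supplies one.
Without an idle control we have ruled out linear reformulations with unequal weights for almost all models with at least two states, controls, and observations, but we have not characterized the exceptions.
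Our results concern exact reformulations that keep the control and observation sets and the cost of every deterministic policy.
They do not cover approximations, or constructions that add controls or preserve only an optimal policy.

\begin{thebibliography}{99}

\bibitem{Araya}
M.~Araya-L\'opez, O.~Buffet, V.~Thomas, and F.~Charpillet, ``A POMDP extension with belief-dependent rewards,'' in \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{Smoother}
T.~L. Molloy and G.~N. Nair, ``Smoother entropy for active state trajectory estimation and obfuscation in POMDPs,'' arXiv:2108.10227, 2021.

\bibitem{Satsangi}
Y.~Satsangi, S.~Whiteson, F.~A. Oliehoek, and M.~T.~J. Spaan, ``Exploiting submodular value functions for scaling up active perception,'' \emph{Autonomous Robots}, vol.~42, 2018. arXiv:2009.09696.

\bibitem{MN}
T.~L. Molloy and G.~N. Nair, ``Entropy-regularized partially observed Markov decision processes,'' arXiv:2112.12255, 2021.

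\bibitem{JEM}
T.~L. Molloy and G.~N. Nair, ``JEM: Joint entropy minimization for active state estimation with linear POMDP costs,'' in \emph{Proc. American Control Conference}, 2022.

\bibitem{Blackwell}
D.~Blackwell, ``The entropy of functions of finite-state Markov chains,'' in \emph{Trans. First Prague Conf. on Information Theory, Statistical Decision Functions, Random Processes}, 1957, pp.~13--20.

\bibitem{CER}
J.~P. Crutchfield, C.~J. Ellison, and P.~M. Riechers, ``Exact complexity: The spectral decomposition of intrinsic computation,'' arXiv:1309.3792, 2013.

\bibitem{Jurgens}
A.~M. Jurgens and J.~P. Crutchfield, ``Shannon entropy rate of hidden Markov processes,'' arXiv:2008.12886, 2020.

\bibitem{PSR}
M.~L. Littman, R.~S. Sutton, and S.~Singh, ``Predictive representations of state,'' in \emph{Advances in Neural Information Processing Systems}, 2001.

\bibitem{Polya}
J.~P. Bell and D.~Smertnig, ``Noncommutative rational P\'olya series,'' \emph{Selecta Mathematica}, vol.~27, 2021.

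\bibitem{Hull}
J.~P. Bell and D.~Smertnig, ``Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields,'' in \emph{Proc. LICS}, 2023. arXiv:2209.02260.

\bibitem{PSPACE}
``Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space,'' arXiv:2612.22120, 2026.

\bibitem{Jecker}
I.~Jecker, F.~Mazowiecki, and D.~Purser, ``Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata,'' arXiv:2310.02204, 2023.

\bibitem{BR}
J.~Berstel and C.~Reutenauer, \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.

\bibitem{BGKL}
J.~P. Bell, S.~Gerhold, M.~Klazar, and F.~Luca, ``Non-holonomicity of sequences defined via elementary functions,'' \emph{Annals of Combinatorics}, vol.~12, 2008.

\bibitem{Carlyle}
J.~W. Carlyle and A.~Paz, ``Realizations by stochastic finite automata,'' \emph{J. Computer and System Sciences}, vol.~5, 1971.

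\bibitem{Han}
G.~Han and B.~Marcus, ``Analyticity of entropy rate of hidden Markov chains,'' \emph{IEEE Trans. Information Theory}, vol.~52, 2006.

\end{thebibliography}

\end{document}
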